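# Minimax out-of-fold aggregation for longitudinal data with heterogeneous subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictors for longitudinal data are often tuned on measurements held out within subjects. The oracle inequality of Olaniran et al. (2026) for this step requires bounded losses, and its remainder is of order $\{\log(K/\delta)/n\}^{1/2}$ for $K$ candidates, $n$ subjects and confidence $1-\delta$. We determine the optimal remainder, up to absolute constants, as a function of the dependence within subjects and the heterogeneity between them. It is attained, with leading constant one, by an average of at most four candidates, and the errors need only a bounded conditional second moment. For $m$ weakly correlated held-out measurements per subject and moderately many candidates, the remainder is of order $\log(K/\delta)/(nm)$ if the subjects are alike. If they may differ arbitrarily, it is of order $\log(K/\delta)/(n\log m)$. One formula covers both cases and the transition between them, and it remains sharp for $K/\delta$ as large as $\exp(n^2)$.

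**Keywords:** Aggregation, Cross-validation, Design effect, Longitudinal data, Minimax rate, Oracle inequality

## 1 Introduction

In a longitudinal study, a validation fold contains several measurements from each subject. They carry more information than one measurement, but usually less than the same number of independent ones. Their distribution may also differ between subjects, in particular once we condition on the training data. Both features affect how reliably fitted models can be compared.

Olaniran et al. (2026, Theorem 1) study this comparison for mixed-effects extreme gradient boosting (MEXGB). Suppose that a fold $\mathcal F$ contains at most $m$ measurements from each of $n$ independent subjects. Suppose also that the $K$ candidates and the random-effect offsets are computed outside $\mathcal F$, and that squared errors lie in $[0,B]$. They show that, with probability at least $1-\delta$, the minimiser of the held-out loss has conditional risk within

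$$\frac{2Bmn}{|\mathcal F|}\Big\{\frac{\log(2K/\delta)}{2n}\Big\}^{1/2}\tag{1}$$

of the best candidate, and they interpret $n$ as the effective sample size.

For $n$ independent and identically distributed (i.i.d.) observations, averaging candidates is known to reduce such a remainder to order $B\log(K/\delta)/n$. Neither rate improves with $m$. We ask how much can be gained from repeated measurements when only their correlations are controlled.

The answer depends on two numbers, defined in Section 3.1. The first, $v$, is the factor by which averaging within a subject reduces variance. The second, $u$, is the mean $\chi^2$ divergence between a subject's distribution and the pooled distribution. With $M=K/\delta$, put

$$\Psi=\max_{s\in\{1,\dots,n\}}\ \frac sn\,\min\Big\{1,\ v\,(M^{1/s}-1),\ \frac{un}{n-s}\Big\},\tag{2}$$

where the last entry is omitted for $s=n$. Our results are as follows.

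1. An average of at most four candidates satisfies an oracle inequality with remainder of order $B\Psi$, for the same risk and oracle as in (1). This holds whenever $\delta\ge e^{-n}$ and $\min(u,1)/v\le M\le e^{n^2}$, and the losses may be unbounded.
2. For $m\ge2/v$ and $\delta\le1/8$, no procedure has a remainder of smaller order, even with bounded losses.
3. When $v$ is of order $1/m$, the effective sample size falls from $nm$ to $n\log m$ as heterogeneity increases. The rate $B\log M/n$ can therefore be improved without any similarity between subjects.

Section 2 discusses earlier work, Section 3 describes the setting and the procedure, and Section 4 states the results. Sections 5 and 6 give a discussion and a conclusion. Proofs are collected in Appendix A.

## 2 Related work

*Selection and aggregation.* For i.i.d. data, van der Vaart et al. (2006) obtain fast remainders for cross-validation, with a leading constant above one. With leading constant one, no rule that returns a single candidate can improve on the square-root rate (Juditsky et al. 2008). The optimal rate for general procedures is $\log K/n$ (Tsybakov 2003). It is attained in deviation by the star estimator (Audibert 2007), by $Q$-aggregation (Lecué and Rigollet 2014) and by a midpoint estimator (Kanade et al. 2024). Høgsgaard et al. (2026) give a recent comparison.

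*Robust comparisons.* Lugosi and Mendelson (2020) and Kwon et al. (2021) compare predictors in pairs through medians of means, and Mendelson (2019) combines such comparisons with midpoints. Mourtada et al. (2021) obtain the optimal i.i.d. aggregation rate under a conditional second-moment assumption of the kind used here. Lugosi and Mendelson (2021) analyse the trimmed mean under finite variance.

*Dependent and clustered data.* Hansen (2025) proves asymptotic optimality of delete-cluster cross-validation. For stationary data, Ziemann et al. (2024) obtain bounds whose leading term involves only variances. Dependence enters additional terms, which become negligible after a burn-in that depends on the function class. Yan et al. (2025) and Li (2026) study regression with repeated measurements. Li's oracle inequality separates a term of order $1/n$ from a complexity term divided by $nm$. It holds in expectation with an unspecified leading constant, for conditionally independent measurements whose covariates are i.i.d. and independent of the subject effects.

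*Contribution of this work.* To our knowledge, the rate (2) is new, both as an upper and as a lower bound. The use of midpoints and robust pairwise comparisons comes from the work above. We add an analysis of trimming that separates heterogeneity from noise, a screening step that achieves the exact exponent of $M$, and matching lower bounds. The screening borrows random sampling with reweighting from Clarkson (1995), and its analysis uses the exchangeability argument behind the sampling lemma of Gärtner and Welzl (2001). Two-point laws like those in our lower bound are standard in mean estimation (Devroye et al. 2016).

## 3 Methods

### 3.1 Model specification

Throughout, we condition on the folds and on the data outside $\mathcal F$. The candidates then form a fixed family $\mathcal G$ of $K\ge2$ functions. Subject $i$ has held-out measurements $\zeta_{ij}=(\mathbf x_{ij},y_{ij})$, $j=1,\dots,m$, where $y_{ij}$ is the response minus its offset. Subjects are independent, but need not be identically distributed.

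Let $P_i$ be the average of the laws of $\zeta_{i1},\dots,\zeta_{im}$. Write $P=n^{-1}\sum_iP_i$ and $\hat P_ih=m^{-1}\sum_jh(\zeta_{ij})$. The conditional risk in (1) is

$$R(g)=P\{y-g(\mathbf x)\}^2 .$$

**Assumption 1** For some $B>0$, $v\in(0,1]$ and $u\in[0,\infty]$:

(i) $\mathbb E_P[\{y-g(\mathbf x)\}^2\mid\mathbf x]\le B$ almost surely for every $g\in\mathcal G$;

(ii) $n^{-1}\sum_i\operatorname{Var}(\hat P_ih)\le v\,Ph^2$ for every $h\in L_2(P)$;

(iii) $n^{-1}\sum_i\chi_i\le u$, where $\chi_i=P(dP_i/dP-1)^2$.

Condition (i) is weaker than a bound on the squared errors, and it allows Gaussian noise. Conditions (ii) and (iii) always hold with $v=1$ and $u=\infty$. If the maximal correlation between any two measurements of a subject is at most $\rho$, then (ii) holds with $v=\{1+(m-1)\rho\}/m$. This is the design effect of Kish (1965) divided by $m$. Maximal correlations that are summable over lags also give $v=O(1/m)$.

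A subject with fewer than $m$ measurements can be completed with dummy measurements, placed at a new covariate value where the response and all candidates vanish. This multiplies every risk by $|\mathcal F|/(nm)$. Our remainders then acquire the factor $nm/|\mathcal F|$ that also appears in (1), with $u$ and $v$ referring to the completed data.

We use the notation

$$L=\log M,\qquad \ell=L/n,\qquad w=\min(u,1),\qquad \Lambda=\log\{e(1+w/v)\}.$$

The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### 3.2 The aggregation algorithm

Subject $i$ compares two functions $g,g'$ through

$$S_i(g,g')=\hat P_i\big\{(y-g)^2-(y-g')^2-\tfrac1{16}(g-g')^2\big\}.\tag{3}$$

Suppose these statistics have been combined over subjects into numbers $T(g,g')$, for all $g,g'$ in a finite family $\mathcal H$. Put $\sigma(g)=\max_{g'\in\mathcal H}T(g,g')$. The *midpoint rule* returns $(g+g')/2$ for a pair in $\mathcal H^2$ that minimises

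$$Q(g,g')=\sigma(g)+\sigma(g')+T(g,g')+T(g',g).\tag{4}$$

**Algorithm 1** Out-of-fold aggregation

Set $t=\lceil2\log(3K^2/\delta)/\Lambda\rceil$.

a) If $t\le n/4$, let $T(g,g')$ be the mean of $S_1(g,g'),\dots,S_n(g,g')$ after deleting the $t$ largest and $t$ smallest values. Apply the midpoint rule to $\mathcal G$.

b) If $t>n/4$ and $\ell\le132$, do the same with the median in place of the trimmed mean.

c) Otherwise, choose an integer $r\in[32n/\ell,\,n/4]$ that minimises $wn/r+vM^{1/(n-2r)}$. Run the screening of Section 3.3 on $n-r$ subjects to obtain a family $\mathcal H$. Apply the midpoint rule to $\mathcal H$, with medians over the other $r$ subjects.

The algorithm does not use $B$, and it uses $u$ and $v$ only through the ratio $w/v$.

### 3.3 Details of the screening

A union bound over all pairs of candidates would multiply the exponent of $M$ by a constant. This changes the order of the remainder when $\ell$ is large. The screening avoids it by comparing each candidate with a random set of *landmarks*.

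Let $A=2^J$ be the smallest power of two such that $A^{n-2r}>2^{37n}M$. Start from the uniform distribution $\mu$ on $\mathcal G$, and repeat the following round $n-r$ times.

1. Draw a subject $i$ uniformly from those not yet used. Independently, draw i.i.d. landmarks $a_1,\dots,a_A$ from $\mu$.
2. For $j=0,\dots,J$ and $g\in\mathcal G$, compute a score and its rank,
$$\sigma_j(g)=\max_{1\le l\le A2^{-j}}S_i(g,a_l),\qquad \pi_j(g)=\mu\{g':\sigma_j(g')\le\sigma_j(g)\}.$$
3. Multiply each $\mu(g)$ by
$$\frac A2\sum_{j=0}^J8^{-j}\,\mathbb 1\{\pi_j(g)\le4^j/A\}\tag{5}$$
and renormalise.

The family $\mathcal H$ consists of all midpoints of two landmarks, possibly equal, from the same round.

## 4 Theoretical properties

### 4.1 Oracle inequality

**Theorem 1 (Oracle inequality for out-of-fold aggregation)** *Let Assumption 1 hold, with $e^{-n}\le\delta<1$ and $w/v\le M\le e^{n^2}$. With probability at least $1-\delta$ over the held-out data and the random draws, the output $\hat g$ of Algorithm 1 satisfies*

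$$R(\hat g)\le\min_{g\in\mathcal G}R(g)+CB\Psi .$$

The bound (1) is below the trivial value $B$ only if $\log(2M)<n/2$. In that range, Theorem 1 always applies with $v=1$ and $u=\infty$. By Corollary 1 below, the hypotheses of (1) alone therefore yield the remainder $CBm\log(K/\delta)/|\mathcal F|$.

### 4.2 Optimality

**Theorem 2 (Minimax lower bound)** *Let $n\ge1$, $K\ge2$, $0<\delta\le1/8$, $B>0$, $u\in[0,\infty]$ and $2/m\le v\le1$. There is a family $\mathcal G$ of $K$ candidates with the following property. For every procedure $\hat g$, possibly randomised and with arbitrary output, some law of the held-out data satisfies Assumption 1 and*

$$\mathbb P\Big\{R(\hat g)\ge\min_{g\in\mathcal G}R(g)+cB\Psi\Big\}>\delta .$$

*Under this law the squared errors of the candidates lie in $[0,B]$, and the measurements of each subject are i.i.d. given a subject-specific random effect.*

### 4.3 Special cases

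**Corollary 1 (Explicit rates)** *Suppose that $M\ge w/v$.*

*(i) If $\log M\le n\Lambda/2$, then*
$$\Psi\asymp\frac{(w+v)\log M}{n\log\{e(1+w/v)\}}.$$

*(ii) If $u\ge1$, then $\Psi\asymp\min[1,\ \log M/\{n\log(e/v)\}]$.*

*(iii) If $u=0$, then $\Psi=\min\{1,\ v(M^{1/n}-1)\}$.*

For $v\asymp1/m$, part (i) gives the effective sample size $nm$ when $u\le v$. Part (ii) gives $n\log m$ when heterogeneity is unrestricted.

The maximum in (2) cannot be replaced by the sum of a heterogeneity term $u$ and a noise term $vM^{1/n}$. If these two are equal and $\ell\le n$ is large, the choice $n-s=\lceil n\ell^{-1}\log\ell\rceil$ gives $\Psi\ge c\min(1,u\ell/\log\ell)$.

**Example 1** Consider responses $f(\mathbf x_{ij})+b_i+\varepsilon_{ij}$ with i.i.d. covariates, Gaussian intercepts and $\mathcal N(0,\sigma^2)$ errors, all independent. Let each subject have $m'\ge m$ training measurements. Given these, $b_i$ minus the subject's offset is $\mathcal N(e_i,\kappa)$ with $\kappa\le\sigma^2/m'$. Suppose that $|e_i|\le\omega$ for all $i$ and $|f-g|\le F$ for all candidates.

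Condition (i) holds with $B=(F+\omega)^2+2\sigma^2$. The maximal correlation of a Gaussian pair is its absolute correlation (Gebelein 1941), so (ii) holds with $v=\min(1,2/m)$. Bounding the density of $P$ below by the geometric mean of the densities of the $P_i$ gives $\chi_i\le\exp(5\omega^2/\sigma^2)-1$. Hence, if $\omega^2\le\sigma^2/m$, we may take $u=e^5/m$ and $v=\min(u,1)$. For $\log M\le n/2$ the remainder is then at most $CB\log M/(nm)$, whatever the variance of the intercepts.

## 5 Discussion

*Interpretation of the rate.* In the lower bound, only $s$ subjects reveal which candidate is best. Noise can hide a signal of squared size $v(M^{1/s}-1)$ in these subjects. The other two entries of the minimum in (2) limit the size of the signal and the extent to which these subjects may differ from the rest. Theorem 1 shows that no harder configuration exists.

*Limitations.* The constants have not been optimised, and in steps b) and c) they are far too large for practical use. The procedure needs $\delta$ and $w/v$ as inputs. We do not determine the rate for $M<w/v$, $M>e^{n^2}$ or $\delta<e^{-n}$, although Theorem 2 remains valid there. Optimality refers to the class in Assumption 1, and narrower models may permit faster rates. Like (1), our results concern one fold, with candidates and offsets that do not use it.

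## 6 Conclusion

Over the range covered by Theorems 1 and 2, the minimax remainder for out-of-fold aggregation is of order $B\Psi$. Weakly correlated repeated measurements improve on the rate determined by the number of subjects. For moderately many candidates, the gain is a factor of order $m$ for similar subjects and of order $\log m$ for arbitrary ones.

## Appendix A Proofs

### A.1 Auxiliary results

We use the Chernoff and Bennett inequalities in the following forms (Boucheron et al. 2013, Chapter 2). If independent events have probabilities summing to at most $\lambda$, then for every real $k>0$

$$\mathbb P(\text{at least }k\text{ of them occur})\le(e\lambda/k)^k.\tag{A1}$$

If independent centred variables $Z_i$ satisfy $|Z_i|\le b$ and $\sum_i\operatorname{Var}Z_i\le V$, then for $z>0$

$$\mathbb P\big(|\textstyle\sum_iZ_i|\ge z\big)\le2\{eV/(bz)\}^{z/b}.\tag{A2}$$

In Sections A.1 and A.2 we rescale so that $B=1/4$. For $g,g'$ in the convex hull of $\mathcal G$, write $d=d(g,g')=P(g-g')^2$ and $S=R(g)-R(g')-d/16$. Recall that

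$$R\{(g+g')/2\}=\{R(g)+R(g')\}/2-d/4.\tag{A3}$$

The function averaged in (3) is $h=(g'-g)\{15(y-g)+17(y-g')\}/16$. It satisfies $Ph=S$, and $Ph^2\le4Bd=d$ by Assumption 1(i) and the conditional Minkowski inequality. Therefore

$$\frac1n\sum_i\operatorname{Var}S_i\le vd,\qquad(\mathbb ES_i-S)^2\le\chi_id,\qquad\frac1n\sum_i\mathbb E(S_i-S)^2\le(w+v)d.\tag{A4}$$

The second bound is the Cauchy–Schwarz inequality. The third follows from the first two and from $n^{-1}\sum_i(P_ih-Ph)^2\le Ph^2$. If $d=0$, all $S_i$ vanish almost surely, so such pairs need no further attention.

Call a number $T$ *$\epsilon$-accurate* for $(g,g')$ if $|T-S|\le d/16+\epsilon$, that is, if

$$R(g)-R(g')-d/8-\epsilon\le T\le R(g)-R(g')+\epsilon.\tag{A5}$$

Since $(xd)^{1/2}\le d/16+4x$, an error of at most $(xd)^{1/2}$ implies $4x$-accuracy.

**Lemma 1 (Midpoint rule)** *If $T(g,g')$ is $\epsilon$-accurate for all $g,g'\in\mathcal H$, the output of the midpoint rule has risk at most $\min_{\mathcal H}R+4\epsilon$.*

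*Proof* Let $(a,b)$ minimise (4) and let $o$ minimise $R$ over $\mathcal H$. Expand $2Q(a,b)\le Q(a,o)+Q(b,o)$, and use $\sigma(a)\ge T(a,o)$ and $\sigma(b)\ge T(b,o)$. This gives

$$2\{T(a,b)+T(b,a)\}\le2\sigma(o)+T(o,a)+T(o,b).$$

By (A5), the left side is at least $-d(a,b)/2-4\epsilon$. Also $\sigma(o)\le\epsilon$, so the right side is at most $2R(o)-R(a)-R(b)+4\epsilon$. The claim follows from (A3). □

**Lemma 2 (Trimming with unequal means)** *Let $X_1,\dots,X_n$ be independent, with $\xi=n^{-1}\sum_i\mathbb EX_i$. Suppose that $n^{-1}\sum_i\mathbb E(X_i-\xi)^2\le U$ and $n^{-1}\sum_i\operatorname{Var}X_i\le\theta U$, where $U>0$ and $0<\theta\le1$. For an integer $1\le t\le n/4$, let $T$ be the mean after deleting the $t$ largest and $t$ smallest values. Then*

$$\mathbb P\{|T-\xi|>65(Ut/n)^{1/2}\}\le3(\theta/e)^{t/2}.$$

*Proof* Take $\xi=0$ and $\tau=8(Un/t)^{1/2}$, so that $nU=t\tau^2/64$. At most $t/16$ indices have $|\mathbb EX_i|>\tau/2$. By Chebyshev's inequality, the events $|X_i-\mathbb EX_i|>\tau/2$ have probabilities summing to at most $\theta t/16$. By (A1), fewer than $t/2$ of them occur, except with probability at most $(e\theta/8)^{t/2}\le(\theta/e)^{t/2}$. In that case at most $t$ of the $X_i$ lie outside $[-\tau,\tau]$.

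Let $Y_i$ be the projection of $X_i$ on $[-\tau,\tau]$. Since $|X_i-Y_i|\le X_i^2/(4\tau)$, we have $|\sum_i\mathbb EY_i|\le t\tau/256$. Projection does not increase variance. Thus (A2), with $b=2\tau$ and $z=2t\tau$, gives $|\sum_i(Y_i-\mathbb EY_i)|\le2t\tau$, except with probability at most $2(e\theta/256)^t\le2(\theta/e)^{t/2}$.

On both events, the retained observations satisfy $X_i=Y_i$, and the deleted ones contribute at most $2t\tau$ in absolute value to $\sum_iY_i$. Hence $|T|\le(2/n)(4+1/256)t\tau\le65(Ut/n)^{1/2}$. □

**Lemma 3 (Size of the rate)** *Let $M\ge w/v$ and $\Psi_0=(w+v)\min\{1,L/(n\Lambda)\}$. Then $\Psi\ge\Psi_0/5$. If $L\le n\Lambda/2$, then also $\Psi\le e\Psi_0$.*

*Proof* If $w\le4v$, the term $s=n$ of (2) is at least $v\min(1,L/n)\ge\Psi_0/5$. If $w>4v$, take $s=\min\{n,\lfloor L/\log(w/v)\rfloor\}$. Then $s\ge1$ and $s\ge\min(n,L/\Lambda)/2$. The minimum in (2) is at least $w-v\ge3(w+v)/5$, which proves the first claim.

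For the second, let $s_1=L/\Lambda\le n/2$. A term with $s\le s_1$ is at most $2ws_1/n$. Since $s(M^{1/s}-1)$ decreases in $s$, a term with $s\ge s_1$ is at most $ve^\Lambda s_1/n=e\Psi_0$. □

*Proof of Corollary 1* Part (i) is Lemma 3. For (ii), note that $w=1$ and $\Lambda\asymp\log(e/v)$. Apply Lemma 3, together with $\Psi\le1\le2\Psi_0$ when $L>n\Lambda/2$. In (iii), only the term $s=n$ is non-zero. □

### A.2 Proof of the oracle inequality

**Proposition 1 (Screening)** *Let $132<\ell\le n$ and $\delta\ge e^{-n}$. Run step c) with any integer $r\in[32n/\ell,n/4]$. With probability at least $1-\delta$, its output has risk at most*

$$\min_{\mathcal G}R+C\{un/r+vM^{1/(n-2r)}\}.$$

*Proof* Since $n-2r\ge n/2$, we have $e^\ell\le A\le2^{75}M^{1/(n-2r)}$. We may assume $u<\infty$. Put $\epsilon=32un/r+8vA$, and let $o$ minimise $R$ over $\mathcal G$. It suffices to bound the risk by $R(o)+6\epsilon$.

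Call subject $i$ *regular* if $\chi_i\le4un/r$. At most $r/4$ subjects are not regular. Call subject $i$ *noisy* on a pair if $|S_i-\mathbb ES_i|>(vAd)^{1/2}$. By (A4), for each fixed pair,

$$\sum_{i=1}^n\mathbb P(i\text{ is noisy})\le n/A.\tag{A6}$$

If $i$ is regular and not noisy, then $|S_i-S|\le\{(8un/r+2vA)d\}^{1/2}$, so $S_i$ is $\epsilon$-accurate. Finally, call two candidates, possibly equal, a *good pair* if their midpoint has risk at most $R(o)+2\epsilon$.

*One round.* Consider round $k$, conditionally on the subjects, data and landmarks of earlier rounds. The unused subjects retain their original laws. Put $\beta_k=n/(n-k+1)$. By (A6), the current subject is noisy on any independently chosen pair with probability at most $\beta_k/A$.

Let $D$ be the event that the current subject is regular and the landmarks of this round contain no good pair. Fix $j\in\{0,\dots,J\}$ and put $q=A2^{-j}$. Let $N$ be the event that the subject is noisy on $(o,a_l)$ for some $l\le q$, so that $\mathbb P(N)\le q\beta_k/A$.

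Let $b$ be the first landmark of least risk among $a_1,\dots,a_q$, and put $\gamma=R(b)-R(o)$. On $D\setminus N$ we have $\gamma>2\epsilon$, because $(b,b)$ is not good. Hence (A5) gives

$$\sigma_j(o)\le\epsilon-\gamma<-\gamma/2 .$$

Now draw a further candidate $a_0\sim\mu$ independently. Suppose that $R(a_0)\ge R(b)$, that $(a_0,b)$ is not good, and that the subject is not noisy on $(a_0,b)$. On $D$, (A5) and (A3) then give

$$\sigma_j(a_0)\ge\frac{R(a_0)-R(b)}4-\frac{d(a_0,b)}8-\epsilon=\frac12\Big\{R\Big(\frac{a_0+b}2\Big)-R(b)\Big\}-\epsilon>-\frac\gamma2 .$$

On $D\setminus N$, the inequality $\sigma_j(a_0)\le\sigma_j(o)$ therefore requires one of three events.

- The candidate $a_0$ has strictly smaller risk than each of $a_1,\dots,a_q$. By exchangeability, this has probability at most $1/(q+1)$.
- The list $a_0,\dots,a_q$ contains a good pair, but $a_1,\dots,a_q$ does not. In a list containing a good pair, there are at most two positions whose deletion destroys all good pairs. By exchangeability, this event has probability at most $2/(q+1)$.
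- The subject is noisy on $(a_0,b)$. This has probability at most $\beta_k/A$.

Integrating over $a_0$ yields $\mathbb E\{\pi_j(o)\mathbb 1_{D\setminus N}\}\le3/q+\beta_k/A$. By Markov's inequality,

$$\mathbb P\{D,\ \pi_j(o)>4^j/A\}\le\frac{q\beta_k}A+\frac A{4^j}\Big(\frac3q+\frac{\beta_k}A\Big)\le5\beta_k2^{-j}.$$

On $D$, let $H_k$ be the least $j$ with $\pi_j(o)\le4^j/A$. It exists because $j=J$ always qualifies. Outside $D$, put $H_k=0$. The last display implies $\mathbb P(2^{H_k}>x)\le10\beta_k/x$ for all $x>0$. Thus, still conditionally on earlier rounds,

$$\mathbb E\,2^{H_k/2}\le\int_0^\infty\min(1,10\beta_k/z^2)\,dz=(40\beta_k)^{1/2}.$$

*All rounds.* We have $\prod_k\beta_k\le n^n/n!\le e^n$. Successive conditioning and Markov's inequality give

$$\mathbb P\Big(\sum_kH_k>12n\Big)\le(40e)^{n/2}2^{-6n}\le(2e)^{-n}\le\delta/2 .$$

For every $z\ge0$ we have $\mu\{g:\pi_j(g)\le z\}\le z$, as is seen by considering a member of this set with the largest score. The factor (5) therefore has $\mu$-mean at most $\sum_j2^{-j-1}\le1$, and renormalising cannot decrease any weight.

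On $D$, the weight of $o$ is thus multiplied by at least $(A/2)8^{-H_k}$. In every round it is multiplied by at least $(A/2)A^{-3}$, from the term $j=J$. Suppose that $\sum_kH_k\le12n$ and that no round contains a good pair. Then $D$ fails in at most $r/4$ rounds, and the final weight of $o$ is at least

$$K^{-1}(A/2)^{n-r}A^{-3r/4}8^{-12n}\ge K^{-1}A^{n-2r}2^{-37n}>1 .$$

This is impossible. Hence $\min_{\mathcal H}R\le R(o)+2\epsilon$ with probability at least $1-\delta/2$.

*The remaining subjects.* Condition on the screening. The family $\mathcal H$ is then fixed, with $|\mathcal H|\le nA^2$, and the $r$ unused subjects are independent with their original laws. If the median for a pair is not $\epsilon$-accurate, then at least $r/2$ of these subjects are not $\epsilon$-accurate, so at least $r/4$ are noisy.

Since $4en/r\le\ell\le A^{1/4}$, (A1) and (A6) bound the probability of this event by $\{4en/(rA)\}^{r/4}\le A^{-3r/16}$. Moreover $r\ge32$ and $r\ell\ge32n$. The union over all pairs therefore has probability at most

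$$n^2A^{4-3r/16}\le n^2A^{-r/16}\le n^2e^{-2n}\le\delta/2 .$$

Lemma 1 completes the proof. □

*Proof of Theorem 1* Since $M\ge\max(2,w/v)$, we have $\Lambda\le4L$ and $2\log(3K^2/\delta)\le8L$. Hence $t\le12L/\Lambda$.

*Step a).* By (A4), Lemma 2 applies to each pair with $U=(w+v)d$ and $\theta=v/(w+v)$, so that $\theta/e=e^{-\Lambda}$. The total failure probability is at most $3K^2e^{-\Lambda t/2}\le\delta$. By Lemma 1, the excess risk is at most $16\cdot65^2(w+v)t/n$. By Lemma 3, $(w+v)t/n\le12\Psi_0\le60\Psi$.

In the other two steps $t>n/4$, so $L>n\Lambda/48$, and Lemma 3 gives

$$w+v\le240\Psi.\tag{A7}$$

*Step b).* Put $x=2e^{1+4\ell}$, which is bounded by an absolute constant. By (A4), Chebyshev's inequality and (A1), the median for a pair differs from $S$ by more than $\{x(w+v)d\}^{1/2}$ with probability at most $(2e/x)^{n/2}=M^{-2}$. A union bound over the $K^2$ pairs, Lemma 1 and (A7) prove the claim.

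*Step c).* Here $132<\ell\le n$. Put $r_0=\lceil32n/\ell\rceil$. Then $r_0\le33n/\ell\le n/4$, so the range of $r$ is not empty. Every average of candidates has risk at most $B$, so we may assume $\Psi<1/240$. Then (A7) gives $u=w\le240\Psi$.

Write $a(r)=un/(2r)$ and $b(r)=v(M^{1/(n-2r)}-1)$. By Proposition 1 and (A7), it suffices to find an admissible $r$ with $a(r)+b(r)\le C\Psi$. The term $s=n-2r$ of (2) shows that

$$\min\{a(r),b(r)\}\le2\Psi\qquad\text{for all integers }1\le r\le n/4.\tag{A8}$$

The term $s=n$ gives $v(e^\ell-1)\le\Psi$. Also $L/(n-2r_0)\le\ell/(1-66/\ell)\le\ell+132$. Hence $b(r_0)\le C_1\Psi$ for an absolute constant $C_1\ge2$.

Take the largest admissible $r$ with $b(r)\le C_1\Psi$. If $r=\lfloor n/4\rfloor$, then $a(r)\le4u\le960\Psi$. Otherwise $b(r+1)>2\Psi$, and (A8) gives $a(r)\le2a(r+1)\le4\Psi$. □

### A.3 Proof of the lower bound

**Lemma 4 (Hiding a column)** *Let $s\ge1$, $0<\rho\le1/4$ and $\delta\le1/8$. There are laws $\nu_0,\nu_1$ on $[-1/2,1/2]$, with variances at most $\rho$ and means $0$ and $\eta>0$, such that*

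$$\eta^2\ge c\min\{1,\rho(M^{1/s}-1)\}$$

*and the following holds. Let an $s\times K$ array have independent entries, with law $\nu_1$ in column $k$ and $\nu_0$ elsewhere. Then every estimator of $k$, possibly randomised, errs with probability greater than $\delta$ for some $k$.*

*Proof* First let $M^{1/s}\ge16$, and put $\eta^2=\min(1/4,\rho M^{1/s}/16)\ge\rho$. Let $\nu_1$ be the point mass at $\eta$. Let $\nu_0$ give mass $p=\rho/(\rho+\eta^2)$ to $\eta$ and the rest to $-\rho/\eta$. It has mean zero and variance $\rho$.

Since $p\ge\rho/(2\eta^2)\ge8M^{-1/s}$, we have $p^s\ge8\delta/K$. Some column other than $k$ is therefore identically $\eta$ with probability at least $1-e^{-4\delta}>2\delta$. On that event, under a uniform prior, the posterior of $k$ is uniform on at least two columns. The Bayes error thus exceeds $\delta$.

Now let $M^{1/s}<16$, so that $M^{1/s}-1\le6L/s$. Put $\tau^2=L/(20s)<1/7$. On the points $\pm\rho^{1/2}$, let $\nu_0$ be uniform and let $\nu_1$ have masses $(1\pm\tau)/2$. Then $\eta^2=\rho\tau^2$ is of the required size. There are two cases.

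If $K\ge1/\delta$, then $L\le2\log K$. Let $Z_k$ be the likelihood ratio of hypothesis $k$ against the array with all entries from $\nu_0$. Under the latter law, $\mathbb EZ_k^2=(1+\tau^2)^s\le K^{1/10}$. The average success probability is at most

$$K^{-1}\mathbb E\max_kZ_k\le K^{-1}\Big(\sum_k\mathbb EZ_k^2\Big)^{1/2}\le K^{-9/20}<1/2 .$$

If $K<1/\delta$, then $L\le2\log(1/\delta)$. The Kullback–Leibler divergence between hypotheses 1 and 2 is

$$\mathrm{KL}=\frac{s\tau}2\log\frac{1+\tau}{1-\tau}\le\frac{s\tau^2}{1-\tau^2}\le\frac16\log\frac1\delta .$$

Any test between two laws has maximal error at least $e^{-\mathrm{KL}}/4$ (Tsybakov 2009, Theorem 2.2). Here this is at least $\delta^{1/6}/4>\delta$. □

Multiplying all entries by a number in $(0,1]$ decreases $\eta$ and the variances, and leaves the identification problem unchanged. We use this freedom below.

*Proof of Theorem 2* Rescale so that $B=4$. For $\mathbf b\in[-1/2,1/2]^K$, define a law $Q_{\mathbf b}$ on $\{\pm1\}^K\times\{\pm1\}$ as follows. The response $y$ is a uniform sign. The products $yx_1,\dots,yx_K$ are independent signs with means $b_1,\dots,b_K$, independent of $y$. Let $\mathbf e_k$ be the $k$th unit vector. Under $Q_{z\mathbf e_k}$, the vector $\mathbf x$ is uniform and $\mathbb E(y\mid\mathbf x)=zx_k$.

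Suppose $\mathbf b$ has mean $\bar{\mathbf b}$ and independent coordinates with variances at most $\rho\le1/4$. Then $\mathbb EQ_{\mathbf b}=Q_{\bar{\mathbf b}}$, and

$$\operatorname{Var}(Q_{\mathbf b}h)\le\tfrac43\rho\,Q_{\bar{\mathbf b}}h^2.\tag{A9}$$

To see this, average $h$ over $y$ with the products $yx_l$ held fixed. Expand the result in the $Q_{\bar{\mathbf b}}$-orthonormal functions $\phi_I=\prod_{l\in I}(yx_l-\bar b_l)/(1-\bar b_l^2)^{1/2}$. For non-empty $I$, the variables $Q_{\mathbf b}\phi_I$ are centred and uncorrelated, with variances at most $(4\rho/3)^{|I|}$. This gives (A9).

Fix $s$. We prove the bound with $\Psi$ replaced by the $s$th term of (2), which we may assume to be positive. Let $\mathbf b_1,\dots,\mathbf b_s$ be the rows of the array in Lemma 4. Given these rows, all measurements are drawn independently.

*Case 1: $s\ge n/2$.* Take $\rho=v/4$. If $s<n$, shrink the array just enough that $\eta^2\le3un/\{4(n-s)\}$. Subjects $i\le s$ draw their measurements from $Q_{\mathbf b_i}$, and the others from $Q_{\mathbf 0}$. By (A9) and the law of total variance,

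$$\operatorname{Var}(\hat P_ih)\le(v/3+1/m)P_ih^2\le vP_ih^2,\tag{A10}$$

so Assumption 1(ii) holds. With $\bar\eta=\eta s/n$, we have $P=Q_{\bar\eta\mathbf e_k}$ and

$$\frac1n\sum_i\chi_i=\frac{\eta^2(s/n)(1-s/n)}{1-\bar\eta^2}\le u .$$

Take the candidates $g_l(\mathbf x)=\bar\eta x_l$. Their pairwise squared distances equal $\Delta=2\bar\eta^2\ge\eta^2/2$. This is at least a constant multiple of the $s$th term.

*Case 2: $s<n/2$ and $w>v$.* Take $\rho=v/(4w)$. Each measurement of a subject $i\le s$ is drawn from $Q_{\mathbf b_i}$ with probability $w$, and equals $(\mathbf 0,0)$ otherwise. All measurements of the other subjects equal $(\mathbf 0,0)$.

For $i\le s$, (A9) shows that the conditional mean of $\hat P_ih$ has variance at most $\frac43\rho w^2Q_{\eta\mathbf e_k}h^2\le(v/3)P_ih^2$. Thus (A10) holds again. Each density $dP_i/dP$ depends only on whether $\mathbf x=\mathbf 0$, and

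$$\frac1n\sum_i\chi_i=\frac{w(1-s/n)}{1-ws/n}\le u .$$

Take $g_l(\mathbf x)=\eta x_l$. The pairwise squared distances are

$$\Delta=2\eta^2ws/n\ge c\,(s/n)\min\{w,\ v(M^{1/s}-1)\}.$$

This is again at least a constant multiple of the $s$th term, because $\min\{1,un/(n-s)\}\le2w$.

In both cases the squared errors are at most 4, and the regression function under $P$ is $g_k$. The excess risk of any $\hat g$ is therefore $P(\hat g-g_k)^2$. If it is less than $\Delta/4$, then $g_k$ is the unique candidate nearest to $\hat g$. The candidates, the law of $\mathbf x$ under $P$ and the mechanism generating the data from the array do not depend on $k$. The index of the nearest candidate is thus a randomised estimator of $k$ based on the array. By Lemma 4, for some $k$ the excess risk is at least $\Delta/4$ with probability greater than $\delta$.

*Case 3: $s<n/2$ and $w\le v$.* The $s$th term is at most $(s/n)\,v\min(2,M^{1/s}-1)\le2v\min(1,L/n)$. This is at most twice the term $s=n$, which is covered by Case 1.

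Taking $s$ to be a maximiser in (2) completes the proof. □
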